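\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Dt}{\widetilde{\mathcal{D}}}
\newcommand{\Df}{\widetilde{\mathbb{D}}_{G}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\ups}{\upsilon}
\newcommand{\upt}{\widetilde{\upsilon}_{G}}
\newcommand{\upss}{\upsilon^{*}_{G}}
\newcommand{\ft}{\widetilde{f}_{G}}
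\newcommand{\pp}{\mathtt{p}}
\newcommand{\pt}{\widetilde{\mathtt{p}}_{G}}
\newcommand{\xx}{\mathtt{x}}
\newcommand{\CC}{\mathtt{C}_{0}}
\newcommand{\err}{\diamondsuit}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the finite sample Bernstein--von Mises theorem\\
for nonlinear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Sp19} proved a Gaussian approximation for the posterior in a calmed
nonlinear inverse problem, with errors governed by the effective dimension.
We give a short and elementary proof with the same constants.
The hard part of the earlier proofs is a dimension free bound on the posterior
mass outside an ellipsoid. We get this bound from one change of variables,
which slides the exterior of the ellipsoid along its normals.
The same argument bounds the Gaussian tail.
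No Gaussian integral is evaluated and no concentration inequality is quoted.
\end{abstract}

\noindent\emph{AMS 2010 Subject Classification:} Primary 62F15. Secondary 60E15

\noindent\emph{Keywords}: posterior, Laplace approximation, effective dimension,
log-concave measure

\tableofcontents

\section{Introduction}

Finite sample bounds for the Gaussian approximation of a posterior have been
studied intensively. We list the papers closest to this one.
\citet{SpPa19} obtained bounds in terms of an effective dimension and showed
that the accuracy improves on centrally symmetric sets.
\citet[Theorem~3.1]{Sp19} carried this result over to nonlinear inverse
problems by a device called calming. That theorem is our subject.
\citet{Sp23} reworked the argument for general Laplace approximation.
\citet{Ka25} and \citet{KaSp25} reached a better dependence on the dimension
in total variation. \citet{PeKa26} treated skew-symmetric corrections
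under an assumption on the tail integral.

Near the mode, a Taylor expansion is all that the theorem needs.
The difficulty is to show that the posterior lives on an ellipsoid whose radius
depends on the effective dimension only. Dilating the ellipsoid does not help,
because the Jacobian of a dilation involves the full dimension.
\citet{Sp19} therefore separates the Gaussian prior from the likelihood and
shows that the log-likelihood decays linearly outside the ellipsoid
(Lemmas~A.1 and~A.2 there).
He estimates the resulting Gaussian integral by integrating by parts against
the inequality of \citet{LaMa00} (Lemma~A.3 and Theorem~A.8), and divides by a
lower bound on the normalizing constant (Theorem~4.5).
The most recent proof of such a bound that we know of,
\citet[Theorem~2.3]{KaSp25}, also rests on this separation and on linear decay.

Our contribution is to replace that whole chain by a single change of variables.
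Here is the idea. In standardized coordinates the posterior has a density
proportional to $\ex^{-V}$ with $V$ convex. The ellipsoid is
$\{\langle Bu,u\rangle\le s^{2}\}$ with $0\le B\le I$, and the effective
dimension is $\tr B$. Move each exterior point $u$ to $u+\theta Bw$, where $w$
is the nearest point of the ellipsoid. By convexity, $V$ gains at least about
$\theta s^{2}$. By Hadamard's inequality, volume grows by at most the factor
$\ex^{\theta\tr B}$. So the tail starts to decay once $s^{2}$ exceeds $\tr B$.
The measure is compared only with itself, and its normalizing constant never enters.

Estimating volume along normal rays is a classical method of
\citet{HeKa78}. It was extended to measures with a density by \citet{Ba04} and
\citet{Mo05}, and \citet{Mi10} used it to relate isoperimetry and concentration.
We borrow the idea but need none of their results, and we have not seen it
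applied to the present problem.
Three easy ingredients come from the earlier proofs.
The location of the mode and the pairing of $u$ with $-u$ are from
\citet{SpPa19} and \citet{Sp19}. Conditioning both measures on the ellipsoid
is as in \citet{Ka25} and \citet[Lemma~2.4]{KaSp25}.

We make explicit two points which the original proof uses and the printed
statement omits. The smoothness constants must carry the weight $\lambda$ of
the structural penalty, and the ellipsoid must lie in the set to which the prior
is restricted. Neither point can be dropped.
We do not pursue the sharper rates of the later papers.

Section~\ref{Smodel} recalls the model and Section~\ref{SBvM} states the theorem.
Section~\ref{Sfurther} compares our formulation with the printed one.
The proofs are in Section~\ref{Sproofs}, and the two lemmas they use are proved
in the appendix.

\section{Nonlinear inverse problems and calming}
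\label{Smodel}

We observe $Y=A(f^{*})+\sigma\varepsilon$, where $A\colon\R^{p}\to\R^{q}$ is a
known, four times differentiable map and $\varepsilon$ is a centered noise with
finite variance. As in \citet{Sp19}, the dimensions are finite but arbitrary.
Calming treats the image $g$ of $f$ as a second parameter.
For $\ups=(f,g)$, $\lambda>0$, and positive definite matrices $G,\Gamma$, put
\begin{align*}
 \LL(\ups)&\eqdef-\frac{1}{2\sigma^{2}}\|Y-g\|^{2}-\frac{\lambda}{2}\|g-A(f)\|^{2},\\
 \LL_{G}(\ups)&\eqdef\LL(\ups)-\frac12\|G(f-f_{0})\|^{2}-\frac12\|\Gamma(g-g_{0})\|^{2}.
\end{align*}
The prior is restricted to a set $\Upsilon_{0}\subseteq\R^{p+q}$, possibly the
whole space. Given $Y$, the vector $\ups_{G}=(f_{G},g_{G})$ thus has a density
proportional to $\exp\LL_{G}$ on $\Upsilon_{0}$.
Its mode is the penalized maximum likelihood estimator (pMLE)
$\upt=(\ft,\widetilde g_{G})$.

The function $\zeta=\LL_{G}-\E\LL_{G}$ is affine, with
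$\nabla\zeta=(0,\sigma^{-1}\varepsilon)$.
Hence $\LL_{G}$ and $\E\LL_{G}$ share all derivatives of order two and higher.

\section{Bernstein--von Mises Theorem}
\label{SBvM}

We first fix the notation and the conditions, and then state the result.

\subsection{Effective dimension}

Write $F=-\E\LL$ and
$\partial_{u}^{m}F(\ups)=\frac{d^{m}}{dt^{m}}F(\ups+tu)\big|_{t=0}$. Let
\[
 \FF(\ups)\eqdef\nabla^{2}F(\ups),\qquad
 \FF_{G}(\ups)\eqdef-\nabla^{2}\E\LL_{G}(\ups)
 =\FF(\ups)+\operatorname{block}\{G^{2},\Gamma^{2}\}.
\]
The original theorem is stated in terms of $\DD(\ups)=\FF(\ups)^{1/2}$, so
$\FF(\ups)\ge0$ on $\Upsilon_{0}$ is understood. Set
\[
 \DD_{G}=\FF_{G}(\upss)^{1/2},\qquad
 \Dt_{G}=\FF_{G}(\upt)^{1/2},\qquad
 \Dt=\DD(\upt),
\]
where $\upss$ maximizes $\E\LL_{G}$ over $\Upsilon_{0}$.
The $ff$-block of $\Dt_{G}^{-2}$ is denoted by $\Df^{-2}$.
The \emph{effective dimension} at $\ups$ is
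$\pp_{G}(\ups)=\tr\{\FF(\ups)\FF_{G}^{-1}(\ups)\}$, and $\pt=\pp_{G}(\upt)$.

\subsection{Conditions}

Fix $\xx>0$ and consider the event
\[
 \Omega(\xx)\eqdef\bigl\{\|\DD_{G}^{-1}\nabla\zeta\|\le z\bigr\}.
\]
\citet{Sp19} takes for $z=z(\xx)$ an upper quantile of this norm.
The theorem concerns individual outcomes in $\Omega(\xx)$, so the formula for
$z$ plays no role.

\begin{description}
\item[$(\LL)$] \emph{The set $\Upsilon_{0}$ is open and convex, and $\E\LL_{G}$
is concave on it.}

\item[$(\CA)$] \emph{For some $r_{G}>0$, the set $\Upsilon_{0}$ contains
$\CA_{G}=\{\ups\colon\|\DD_{G}(\ups-\upss)\|\le r_{G}\}$, and
\[
 3r_{G}^{-2}\delta_{3,G}\le\rho_{G}\le1/2,\qquad(1-\rho_{G})\,r_{G}\ge z,
\]
where $\delta_{3,G}$ bounds $\frac16|\partial_{u}^{3}F(\ups)|$ for
$\ups\in\CA_{G}$ and $\|\DD_{G}u\|\le r_{G}$.}

\item[$(\LL_{0})$] \emph{For some $r_{0}>0$, the ellipsoid
$\UU=\{u\colon\|\Dt u\|\le r_{0}\}$ satisfies $\upt+\UU\subseteq\Upsilon_{0}$, and}
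\[
 \frac{1}{m!}\bigl|\partial_{u}^{m}F(\upt+w)\bigr|\le\delta_{m},
 \qquad u,w\in\UU,\quad m=3,4.
\]
\end{description}

Condition $(\CA)$ is the hypothesis which the original theorem takes from
Theorem~4.1 of \citet{Sp19}. We use it only to see that the mode exists.
Condition $(\LL_{0})$ is the smoothness assumption in the form used by the
original proof; see Section~\ref{Sfurther}.
The remaining conditions of that paper, on exponential moments of the noise and
on coordination of the two priors, are not needed.

\subsection{Main results}

Below $\gamma$ is a standard normal vector of the appropriate dimension, and
$\P'$ is its law with the data held fixed.

\begin{theorem}
\label{Tmain}
Assume $(\LL)$ and $(\CA)$. Then on $\Omega(\xx)$ the pMLE exists and is unique.
Consider any outcome in $\Omega(\xx)$ for which $(\LL_{0})$ holds with
\begin{equation}
\label{radius}
 \CC\eqdef1-3r_{0}^{-2}\delta_{3}\ge1/2,\qquad
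 \CC\,r_{0}\ge2\sqrt{\pt}+\sqrt{\xx},
\end{equation}
and put $\eta=\exp\{-(\pt+\xx)/2\}$. Then
\begin{equation}
\label{conc}
 \P\bigl(\ups_{G}-\upt\notin\UU\mid Y\bigr)\le\eta,
\end{equation}
and every Borel set $S\subseteq\R^{p+q}$ satisfies
\begin{equation}
\label{main}
 \ex^{-\omega}\bigl\{\P'(\Dt_{G}^{-1}\gamma\in S)-\eta\bigr\}
 \le\P\bigl(\ups_{G}-\upt\in S\mid Y\bigr)
 \le\ex^{\omega}\,\P'(\Dt_{G}^{-1}\gamma\in S)+\eta
\end{equation}
with $\omega=2\delta_{3}$. If $S=-S$, one may also take
$\omega=\delta_{3}^{2}/2+2\delta_{4}$.
\end{theorem}

The marginal of $f$ gives the bounds of \citet[Theorem~3.1]{Sp19}.

\begin{corollary}
\label{Cmain}
Suppose in addition that $\err\eqdef4\delta_{3}^{2}+4\delta_{4}\le1/2$, and let
$\rho$ be any number with
\begin{equation}
\label{rho}
 \eta\le\rho\le\frac{1}{1-\err}\,
 \frac{\exp\{-(\pt+\xx)/2\}}{1-\exp\{-(\pt+\xx)/2\}}\,.
\end{equation}
Then for every centrally symmetric Borel set $S\subseteq\R^{p}$,
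\begin{align}
 \P\bigl(f_{G}-\ft\in S\mid Y\bigr)
 &\ge\frac{1-\err}{1+\err+\rho}\,\P'(\Df^{-1}\gamma\in S)-\rho,
\label{lower}\\
 \P\bigl(f_{G}-\ft\in S\mid Y\bigr)
 &\le\frac{1+\err}{(1-\err)(1-\ex^{-\xx})}\,\P'(\Df^{-1}\gamma\in S)+\rho.
\label{upper}
\end{align}
With $\err$ replaced by $\delta_{3}$, both inequalities hold for all Borel sets.
\end{corollary}

\section{Further results and remarks}
\label{Sfurther}

This section relates our conditions to the printed ones.
It is not used in the proofs of Theorem~\ref{Tmain} and Corollary~\ref{Cmain}.

\subsection{Smoothness constants}

\citet{Sp19} defines $\delta_{m}$ in two ways.
His proofs use the definition of his Section~A.3, with the factor $1/m!$ and a
fixed set of directions. This is the one in $(\LL_{0})$.
In his Section~3.3 the factorial is absent and the directions vary with the
point. For the function $F$ that definition reads
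\[
 \bar\delta_{m}\eqdef\sup_{\ups\in\Upsilon_{0}}\;
 \sup_{\|\DD(\ups)u\|\le r_{0}}\bigl|\partial_{u}^{m}F(\ups)\bigr|,
 \qquad
 \partial_{u}^{m}F(\ups)=\frac{\lambda}{2}\,\partial_{u}^{m}\|g-A(f)\|^{2},
 \quad m=3,4.
\]
Our results cover this version too.

\begin{lemma}
\label{Lprinted}
If $\upt+\UU\subseteq\Upsilon_{0}$ and $1-3r_{0}^{-2}\bar\delta_{3}\ge1/2$, then
$(\LL_{0})$ holds with $\delta_{m}=\bar\delta_{m}$.
\end{lemma}

\begin{remark}
The printed formulas for $\delta_{m}$ and $\delta_{3,G}$ omit the factor
$\lambda/2$, although Section~3.1 of that paper includes it.
For $\lambda\le2$ the omission only enlarges the constants, and our results apply.
In general the factor has to be restored. Indeed, multiply $Y,g,g_{0},A,\sigma$
by $t$, and divide $\Gamma$ by $t$ and $\lambda$ by $t^{2}$.
This change of units affects neither the posterior of $f$ nor its Gaussian
approximation, but it multiplies the printed constants by the arbitrary number $t^{2}$.
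\end{remark}

\subsection{The local set and the tail term}

The inclusion $\upt+\UU\subseteq\Upsilon_{0}$ enters the original proof as a
hypothesis of its Lemma~A.1. Without it the theorem fails, even for a linear operator.

\begin{example}
\label{Elocal}
Let $q=1$, $A(f)=f_{1}$, $\sigma=\lambda=\Gamma=1$, $G=I_{p}$, $f^{*}=f_{0}=0$,
$g_{0}=0$, and $\xx=2$, with standard normal noise.
Then $\delta_{3}=\delta_{4}=0$ and $\pt\le2$, so \eqref{radius} holds for
$r_{0}\ge5$. The quantile $z$ does not depend on $p$.
Take $r_{G}=z$ and $\Upsilon_{0}=\{\|\DD_{G}\ups\|<2z\}$.
Since $\DD_{G}\ge I$, the vector $f_{G}-\ft$ always lies in the centered ball of
radius $4z$. The Gaussian probability of this ball tends to zero as $p\to\infty$.
Thus \eqref{upper} would give $1\le\ex^{-1}/(1-\ex^{-1})$, which is false.
\end{example}

\begin{remark}
The original theorem specifies $\rho$ only through the upper bound in \eqref{rho}.
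Theorem~4.5 of \citet{Sp19} uses the same letter for the posterior odds of
leaving $\upt+\UU$. By \eqref{conc}, these odds obey that upper bound as well.
They cannot themselves serve as $\rho$ in \eqref{lower}, where $\rho$ must also
absorb the Gaussian tail. To see this, take $p=1$, $Y=0$, and a large $r_{0}$ in
Example~\ref{Elocal}, and shrink $\Upsilon_{0}$ to $\UU$.
\end{remark}

\section{Proofs of the main results}
\label{Sproofs}

For a symmetric matrix $B\ge0$, write $\|u\|_{B}=\langle Bu,u\rangle^{1/2}$.
If $B\le I$, then $B^{3}\le B$, that is, $\|Bu\|_{B}\le\|u\|_{B}$.

\subsection{Proof of Theorem~\ref{Tmain}}

\paragraph{Step 1: the mode.}
Let $\|\DD_{G}u\|=r_{G}$. Since $\nabla\E\LL_{G}(\upss)=0$, Taylor's formula and
$(\CA)$ give on $\Omega(\xx)$
\[
 \bigl\langle\nabla\LL_{G}(\upss+u),u\bigr\rangle
 \le\langle\nabla\zeta,u\rangle-r_{G}^{2}+3\delta_{3,G}
 \le z\,r_{G}-(1-\rho_{G})\,r_{G}^{2}\le0.
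\]
By concavity, $\LL_{G}$ does not increase along a ray from $\upss$ after the ray
leaves $\CA_{G}$. Its maximum over the compact set $\CA_{G}$ is therefore its
maximum over the open set $\Upsilon_{0}$.
So $\upt$ exists and $\nabla\LL_{G}(\upt)=0$. It is unique because $\FF_{G}>0$.

\paragraph{Step 2: Taylor bounds.}
Let $\mu$ be the posterior law of $\Dt_{G}(\ups_{G}-\upt)$ and let $\nu$ be the
standard normal law. The density of $\mu$ is proportional to $\ex^{-V}$, where
\[
 V(u)\eqdef\LL_{G}(\upt)-\LL_{G}(\upt+\Dt_{G}^{-1}u),
\]
and $V(u)=+\infty$ if $\upt+\Dt_{G}^{-1}u\notin\Upsilon_{0}$.
The function $V$ is convex. The matrix $B=\Dt_{G}^{-1}\Dt^{2}\Dt_{G}^{-1}$
satisfies $0\le B\le I$ and $\tr B=\pt$, and the ellipsoid $\UU$ becomes
$U=\{\|u\|_{B}\le r_{0}\}$.

The remainder $R(u)=V(u)-\|u\|^{2}/2$ vanishes at zero together with its first
two derivatives. By $(\LL_{0})$, we have $|\partial_{u}^{m}R(w)|\le m!\,\delta_{m}$
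for $u,w\in U$ and $m=3,4$. Taylor's formula gives, for $u\in U$,
\begin{equation}
\label{taylor}
 |R(u)|\le\delta_{3},\qquad
 |R(u)+R(-u)|\le2\delta_{4},\qquad
 |\langle\nabla R(u),Bu\rangle|\le4r_{0}^{-2}\delta_{3}\|u\|_{B}^{2}.
\end{equation}
In the second bound the cubic terms cancel. For the third, write
$\langle\nabla R(u),Bu\rangle=\frac12\nabla^{3}R(\theta u)[u,u,Bu]$ with
$\theta\in(0,1)$, and apply Lemma~\ref{Lpolar} with $M=6r_{0}^{-3}\delta_{3}$
and $s=\|u\|_{B}\le r_{0}$.

\paragraph{Step 3: both tails.}
By \eqref{radius}, $1-\CC^{2}=3(1+\CC)\,r_{0}^{-2}\delta_{3}\ge4r_{0}^{-2}\delta_{3}$.
Hence \eqref{taylor} yields
\[
 \langle\nabla V(u),Bu\rangle
 =\|u\|_{B}^{2}+\langle\nabla R(u),Bu\rangle\ge\CC^{2}\|u\|_{B}^{2},
 \qquad u\in U.
\]
The Gaussian potential $\|u\|^{2}/2$ satisfies the same inequality, since $\CC\le1$.
So Lemma~\ref{Ltail} applies to both measures, and
\begin{equation}
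\label{tails}
 \max\{\mu(U^{c}),\nu(U^{c})\}
 \le\exp\Bigl\{-\tfrac12\bigl(\CC r_{0}-\sqrt{\pt}\bigr)^{2}\Bigr\}\le\eta.
\end{equation}
This proves \eqref{conc}.

\paragraph{Step 4: comparison.}
For $S\subseteq U$, the value $\mu(S)$ is a fixed multiple of
$\int_{S}\ex^{-R}d\nu$. By \eqref{taylor}, the integrand lies in
$[\ex^{-\delta_{3}},\ex^{\delta_{3}}]$.
If $S=-S$, it can be replaced by its even part
\[
 \exp\Bigl\{-\frac{R(u)+R(-u)}{2}\Bigr\}\cosh\frac{R(u)-R(-u)}{2}
 \in\bigl[\ex^{-\delta_{4}},\ex^{\delta_{4}+\delta_{3}^{2}/2}\bigr],
\]
where we used $1\le\cosh t\le\ex^{t^{2}/2}$.
In each case the endpoints have ratio $\ex^{\omega}$.
For a set $S$ that need not lie in $U$, apply this to $S\cap U$ and to $U$ and divide:
\[
 \ex^{-\omega}\nu(S\mid U)\le\mu(S\mid U)\le\ex^{\omega}\nu(S\mid U).
\]
By \eqref{tails}, $\nu(S)\ge(1-\eta)\,\nu(S\mid U)$ and
$\mu(S^{c})\ge(1-\eta)\,\mu(S^{c}\mid U)$. Therefore
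\[
 \mu(S)\le(1-\eta)\,\mu(S\mid U)+\eta\le\ex^{\omega}\nu(S)+\eta.
\]
The same holds with $\mu$ and $\nu$ exchanged.
Applied to the set $\Dt_{G}S$, these two bounds are \eqref{main}. \qed

\subsection{Proof of Corollary~\ref{Cmain}}

Apply \eqref{main} to $S\times\R^{q}$. The $f$-component of $\Dt_{G}^{-1}\gamma$
has the law of $\Df^{-1}\gamma$. Put $\Delta=\err$ in the symmetric case and
$\Delta=\delta_{3}$ in the general case. In both, $\omega\le2\Delta\le1$, so
$\ex^{\omega}\le\ex^{2\Delta}\le(1+\Delta)/(1-\Delta)$.
Since $\eta\le\rho$, the bounds \eqref{lower} and \eqref{upper} follow. \qed

\subsection{Proof of Lemma~\ref{Lprinted}}

This is the usual stability of a self-concordant Hessian; cf.\ \citet{NeNe94}.
Fix $u,w\in\UU$. For $t\in[0,1]$, put $\ups_{t}=\upt+tw$ and
$N(t)=\max_{v\in\{u,w\}}\|\DD(\ups_{t})v\|^{2}$, so that $N(0)\le r_{0}^{2}$.
As long as $N(t)\le2r_{0}^{2}$, Lemma~\ref{Lpolar} and
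$\bar\delta_{3}\le r_{0}^{2}/6$ give, for $v\in\{u,w\}$,
\[
 \frac{d}{dt}\|\DD(\ups_{t})v\|^{2}=\nabla^{3}F(\ups_{t})[v,v,w]
 \le\tfrac43\,2^{3/2}\,\bar\delta_{3}<r_{0}^{2}.
\]
Hence $N$ cannot reach $2r_{0}^{2}$ on $[0,1]$, and
$|\partial_{u}^{m}F(\ups_{1})|\le2^{m/2}\bar\delta_{m}\le m!\,\bar\delta_{m}$. \qed

\appendix
\section{Tools}

\subsection{Convexity and tail bounds}

The next lemma turns a local bound on the slope of a convex potential into a
tail bound that is free of the dimension.

\begin{lemma}
\label{Ltail}
Let $\mu$ be a probability measure on $\R^{d}$ with density proportional to
$\ex^{-V}$, where $V\colon\R^{d}\to(-\infty,+\infty]$ is convex.
Let $0\le B\le I$, $\pp=\tr B$, and let $c,r>0$ satisfy $cr>\sqrt{\pp}$.
Suppose that $V$ is finite and differentiable near $\{\|u\|_{B}\le r\}$, with
\[
 \langle\nabla V(u),Bu\rangle\ge c^{2}\|u\|_{B}^{2}
 \qquad\text{for }\|u\|_{B}\le r.
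\]
Then $\mu(\|u\|_{B}>r)\le\exp\{-(cr-\sqrt{\pp})^{2}/2\}$.
\end{lemma}

\begin{proof}
We may assume $B\ne0$. Write $E_{s}=\{\|u\|_{B}>s\}$, and fix $0<s\le r$ and $h>0$.
Let $P$ be the Euclidean projection onto the closed convex set $\{\|u\|_{B}\le s\}$.
It is $1$-Lipschitz. The set $E_{s}$ is the disjoint union of the outer normal rays
\[
 \{w+tBw\colon t>0\},\qquad\|w\|_{B}=s,
\]
and $P$ maps each ray to its foot $w$. Define on $E_{s}$
\[
 T(u)\eqdef u+\frac{h}{s}\,BP(u).
\]
On each ray, $T$ adds $h/s$ to the parameter $t$. So $T$ is one-to-one.
It is also smooth, by the implicit function theorem applied to the equation
$\|(I+tB)^{-1}u\|_{B}=s$ for $t$. We need three facts.

\begin{enumerate}
\item $T(E_{s})\supseteq E_{s+h}$.
Indeed, $\|w+tBw\|_{B}\le(1+t)s$, so every point of $E_{s+h}$ has $t>h/s$.

\item $V(T(u))\ge V(u)+hc^{2}s$.
Indeed, $t\mapsto V(w+tBw)-tc^{2}s^{2}$ is convex with a nonnegative derivative
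at zero, so it is nondecreasing for $t\ge0$.

\item $|\det\nabla T|\le\ex^{h\pp/s}$.
Indeed, take an orthonormal basis in which $B=\operatorname{diag}(b_{i})$.
The $i$th coordinate of $T$ is $(1+hb_{i}/s)$-Lipschitz, so the $i$th row of
$\nabla T$ has length at most $\ex^{hb_{i}/s}$.
By Hadamard's inequality, $|\det\nabla T|$ is at most the product of these lengths.
\end{enumerate}
The change of variables formula now gives
\[
 \int_{E_{s+h}}\ex^{-V}
 \le\int_{E_{s}}\ex^{-V\circ T}\,|\det\nabla T|
 \le\ex^{-h(c^{2}s-\pp/s)}\int_{E_{s}}\ex^{-V}.
\]
Put $a=\sqrt{\pp}/c$. For $a\le s\le r$ we have $\pp/s\le c^{2}a$, and hence
$\mu(E_{s+h})\le\ex^{-c^{2}h(s-a)}\mu(E_{s})$.
Going from $a$ to $r$ in $n$ steps of length $h=(r-a)/n$, we obtain
\[
 \mu(E_{r})\le\exp\Bigl\{-c^{2}h^{2}\sum_{k=0}^{n-1}k\Bigr\}
 =\exp\Bigl\{-\frac{n-1}{2n}\,(cr-\sqrt{\pp})^{2}\Bigr\}.
\]
Let $n\to\infty$.
\end{proof}

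\subsection{Polarization}

The following bound is standard. It holds with $1$ in place of $4/3$ by a theorem
of \citet{Ba38}, which we do not need.

\begin{lemma}
\label{Lpolar}
Let $B\ge0$, and let $\Phi$ be a symmetric trilinear form with
$|\Phi[v,v,v]|\le M\|v\|_{B}^{3}$ for all $v$.
If $\|u\|_{B}\le s$ and $\|v\|_{B}\le s$, then $|\Phi[u,u,v]|\le\frac43Ms^{3}$.
\end{lemma}

\begin{proof}
With $\phi(v)=\Phi[v,v,v]$, we have $24\,\Phi[u,u,v]=\phi(2u+v)-\phi(2u-v)-2\phi(v)$.
The two numbers $\|2u\pm v\|_{B}$ are at most $3s$, and their squares sum to at
most $10s^{2}$ by the parallelogram law.
Hence $24\,|\Phi[u,u,v]|\le(30+2)Ms^{3}$.
\end{proof}

\end{document}
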